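\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rp}{\rho_{\rm post}}
\newcommand{\br}{\bar\rho}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Sampling with the Best Metric]{Sampling with the Best Metric without Knowing It}
\author{Claude}
\date{Autonomous unpublished manuscript}

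\begin{abstract}
Affine invariance protects a sampler against anisotropy, but not against concentration near a curved set. A position-dependent metric can remove this difficulty, but a suitable metric is usually unknown. We prove that it need not be known. Given $n$ vector fields on $\R^d$, consider all preconditioners that are sums of squares of their linear combinations, and let $\kappa$ be the isoperimetric condition number of the target in the best of them. We construct a sampler that starts from a single point and reaches total variation error $\epsilon$ with $O(\kappa n^2d^5\epsilon^{-2}\log^7D)$ evaluations of the target. Here $D$ bounds the size and stiffness of the problem in the given coordinates. The remaining work does not involve the target and is polynomial in $D$. No convexity, warm start or knowledge of the mode is required. The theorem covers every target that is well conditioned in unknown polynomial coordinates, small-noise posteriors near smooth connected algebraic manifolds, and funnels. On the Rosenbrock density with stiffness $\lambda$, the sampler uses $O(\log^8\lambda)$ evaluations at fixed accuracy. In contrast, the stretch move and all preconditioned Gaussian random walks need $\lambda^{1/4-o(1)}$ steps.
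\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The Sampling Problem}
We wish to draw a sample from a density
\[
\rp(\theta)\propto\exp(-\Phi(\theta)),\qquad \theta\in\R^d,
\]
where $\Phi\in C^2(\R^d)$ is available as a black box. In a Bayesian inverse problem, each call to $\Phi$ runs a forward model. The number of calls is therefore our main measure of cost. We account for the other arithmetic separately.

\subsection{The Metric as a Design Ingredient}
A field $P(\theta)$ of positive definite matrices defines a Wasserstein metric. The gradient flow of the Kullback--Leibler divergence in this metric is
\begin{equation}\label{eq:flow}
\partial_t\rho_t=\nabla\cdot\Bigl(\rho_tP\,\nabla\log\frac{\rho_t}{\rp}\Bigr).
\end{equation}
Chen, Huang, Huang, Reich and Stuart \cite{CHHRS} propose to select metrics by invariance. An affine invariant method performs as it would in the best linear coordinates, although nobody supplies these coordinates. Their experiments also show where this principle stops helping. On the Rosenbrock density, the methods they test deteriorate as the mass concentrates near a parabola. They leave the design of samplers for such curved targets as an open direction.

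We ask for the benefit of invariance directly. \emph{Can a sampler perform nearly as well as the best member of a large family of position-dependent metrics, without being told which member this is?} We show that it can. The family need not come from a group or from changes of coordinates. It is enough that it be generated by a finite-dimensional linear space of vector fields.

\subsection{Contributions and Paper Organization}
\begin{itemize}
\item Theorem~\ref{thm:main} gives a sampler whose number of evaluations is linear in the condition number of the best metric in the family. It is polynomial in the dimension and in the number of vector fields, and polylogarithmic in the stiffness. The theorem assumes no form of convexity.
\item The sampler starts from a preconditioner that is too large and shrinks it only on evidence. Proposition~\ref{prop:quiet} shows that a run producing no such evidence is accurate, even if the metric is wrong in places the run did not visit. Proposition~\ref{prop:search} shows how to extract a correction from a very long random path with few evaluations.
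\item Corollaries~\ref{cor:poly}--\ref{cor:funnel} apply the theorem to unknown polynomial coordinates, curved manifolds and funnels. Proposition~\ref{prop:lower} shows that on the Rosenbrock density the saving in evaluations over the standard derivative-free affine invariant samplers is exponential.
\end{itemize}
Section~\ref{sec:metric} states the theorem, Section~\ref{sec:alg} describes the sampler, and Section~\ref{sec:app} gives the applications. Section~\ref{sec:concl} discusses limitations. All proofs are in the appendices.

\subsection{Literature Survey}

\subsubsection{Affine Invariance}
Affine invariant ensemble samplers go back to \cite{GW}, and their gradient flow form to \cite{GHLS}. For logconcave targets, rounding algorithms remove linear ill-conditioning at logarithmic cost \cite{LV}. Recent work proves affine invariant rates for covariance-preconditioned Langevin dynamics under functional inequalities \cite{TC} and for Gaussian Fisher--Rao flows \cite{GFR}. The cost of learning a constant preconditioner is studied in \cite{HMN,HL}. These works concern linear preconditioning, whose limits are examined in \cite{HiL}.

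\subsubsection{Position-Dependent Metrics}
Riemannian samplers \cite{GC} and manifold lifting \cite{AGT} use a metric or a constraint function supplied by the user. Kernel adaptive proposals \cite{SSGAG} and transport maps \cite{PM} are fitted to the history of a chain. The metric that optimizes a Poincar\'e constant is studied in \cite{CTZ,LPRSS}. For nonconvex sets, the mixing bounds of \cite{ABGM} are polynomial in the distortion of a map from a convex set. Those of \cite{VW} hold from a warm start and are polynomial in Euclidean isoperimetric and volume growth constants. We know of no published bound that competes with an unknown position-dependent metric at a cost polylogarithmic in the stiffness.

\subsubsection{Techniques}
Searching for a preconditioner by cutting away those that are too large was proposed in \cite{KPSH}, for constant diagonal preconditioners in convex optimization. Accumulated outer products of gradients are used in \cite{DHS,Titsias}, and the determinant count in Lemma~\ref{lem:matrix} is standard in online learning \cite{APS}. Our proposal is a surrogate transition in the sense of \cite{Liu}. The entropy estimate in Lemma~\ref{lem:entropy} follows the method of \cite{BDKY}. Lemma~\ref{lem:conc} is a bound of the kind given by the forward--backward martingale decomposition \cite{LZ}.

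\subsection{Notation}
We write $|v|_P=(v^TPv)^{1/2}$, and $\|\cdot\|$ is the operator norm when applied to a matrix. The letters $C,c$ denote positive universal constants unless stated otherwise. Arithmetic is exact.

\section{Choice of Metrics}\label{sec:metric}

The convergence rate of \eqref{eq:flow} does not by itself measure the quality of $P$, since multiplying $P$ by a constant only rescales time. We fix the scale by requiring $|\nabla\Phi|_P\le1$. A step of unit length then changes the density by at most a factor $e$. The condition number of the metric is the squared inverse Cheeger constant under this normalization.

Let $B(\theta)\in\R^{d\times n}$ be a known matrix whose columns are vector fields. We call it the \emph{dictionary}. The competing preconditioners are $B\Sigma B^T$ with $\Sigma\succeq0$. The main example is the dictionary of monomial vector fields up to a given degree. In degree zero it gives all constant preconditioners.

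The sampler receives $B$, a point $\theta_0$, and numbers $\epsilon\in(0,1)$, $\kappa\ge1$, $R\ge2$ and
\[
D\ge\max\{d,n,\kappa,R,1/\epsilon,C_0\},
\]
where $C_0$ is a large universal constant. Put
\[
L=\log D,\qquad \Omega=\{\theta:\Phi(\theta)\le\Phi(\theta_0)+40dL\}.
\]

\begin{condition}\label{cond}
\textup{(a) Size.} We have $\Omega\subset\theta_0+[-R+1,R-1]^d$ and $\rp(\theta_0)\ge D^{-d}$. On $\Omega$, both $|\nabla\Phi|$ and $\|\nabla^2\Phi\|$ are at most $D$. On $\theta_0+[-R,R]^d$, the map $B$ is bounded by $D$ and is $D$-Lipschitz.

\textup{(b) Existence of a good metric.} There is $\Sigma_\star\succeq0$ with $\tr\Sigma_\star\le D$ such that $P_\star=B\Sigma_\star B^T$ satisfies
\begin{equation}\label{eq:lip}
|\nabla\Phi|_{P_\star}\le1\quad\text{on }\Omega,
\end{equation}
and, for every Lipschitz function $f$ vanishing outside $\Omega$,
\begin{equation}\label{eq:cheeger}
\E_{\rp}\bigl|f-\E_{\rp}f\bigr|\le\sqrt\kappa\;\E_{\rp}|\nabla f|_{P_\star}.
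\end{equation}
\end{condition}

If \eqref{eq:cheeger} holds for all Lipschitz $f$, Cheeger's inequality gives the flow \eqref{eq:flow} with $P=P_\star$ a spectral gap of at least $1/(4\kappa)$. Thus $\kappa$ controls the relaxation time of a flow that is not stiff. The matrix $\Sigma_\star$ is unknown to the sampler.

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, the sampler of Section~\ref{sec:alg} returns a point whose law is within $\epsilon$ of $\rp$ in total variation. It uses at most
\[
C\,\kappa\,n^2d^5\,\epsilon^{-2}\log^7D
\]
evaluations of $\Phi$ and at most $Cn\log D$ evaluations of $\nabla\Phi$. The expected number of arithmetic operations and evaluations of $B$ is at most $D^C$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
The starting assumption concerns the density at one point. It allows $\theta_0$ to lie in a region of probability $D^{-d}$, so it is much weaker than a warm start.
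\end{remark}

\begin{remark}
Inequalities \eqref{eq:lip} and \eqref{eq:cheeger} are preserved by any diffeomorphism with constant Jacobian, provided the dictionary is transported with it. A polynomial map with polynomial inverse transports polynomial fields to polynomial fields. A single polynomial dictionary therefore serves all such coordinate systems of bounded degree at once.
\end{remark}

\section{The Sampler}\label{sec:alg}

Translate so that $\theta_0=0$ and $\Phi(0)=0$. Set
\begin{gather*}
\Lambda=15dL,\qquad \eta=D^{-10},\qquad \delta=D^{-12},\qquad p=10^6\eta^2\Lambda L,\\
M=\lceil12nL\rceil,\qquad \Gamma=\kappa d^2M\Lambda^2L,\qquad T=\lceil C_1\Gamma\Lambda/\epsilon^2\rceil .
\end{gather*}
The universal constant $C_1$ is fixed in Appendix~\ref{app:quiet}, and $C_0$ is then taken large enough. The sampler keeps a matrix $A\in\R^{n\times n}$, initially $D^{-1}I$, and uses the preconditioner
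\[
G(\theta)=B(\theta)A^{-1}B(\theta)^T+D^{-2}I .
\]

\subsection{A Proposal That Does Not Use the Target}
Let $\Z=\delta\mathbb{Z}^d\cap[-R+\frac12,R-\frac12]^d$. The \emph{cell} of $z\in\Z$ is the cube of side $\delta$ centered at $z$, and $\mathcal X$ is the union of the cells. Let $E_\theta=\{y:|y-\theta|_{G(\theta)^{-1}}\le\eta\}$.

An \emph{inner step} from $z$ draws $\theta$ uniformly in the cell of $z$, and then $y$ uniformly in $E_\theta$. If $y\in\mathcal X$ and $\theta\in E_y$, it moves to the center of the cell of $y$ with probability $\min\{1,|E_\theta|/|E_y|\}$. Otherwise it stays at $z$. Accepted moves from $\theta$ have the density
\[
q(\theta,y)=\frac{\mathbf 1\{y\in E_\theta,\ \theta\in E_y\}}{\max\{|E_\theta|,|E_y|\}},\qquad \theta,y\in\mathcal X .
\]
This density is symmetric, and so is the transition matrix $Q_0$ of the inner step.

A \emph{proposal} is the endpoint of a path $Y_0=z,Y_1,\dots,Y_\tau$ of inner steps, where $\tau$ is independent and $\Prob(\tau=t)=p(1-p)^t$ for $t\ge0$. Its transition matrix is the symmetric matrix
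\begin{equation}\label{eq:Q}
Q=p\,\bigl(I-(1-p)Q_0\bigr)^{-1}.
\end{equation}
The path discretizes the diffusion part of \eqref{eq:flow} with $P=G$. It does not evaluate $\Phi$.

\subsection{Runs and Alarms}
Let $\Z_0=\{z\in\Z:\Phi(z)\le2\Lambda\}$. A pair $(z,z')$ is \emph{good} if both points are in $\Z_0$ and $|\Phi(z)-\Phi(z')|\le1$. Otherwise it is \emph{bad}.

A \emph{run} starts at $0$ and makes up to $T$ steps. In each step it stays at its current state $z$ with probability $1/2$, and otherwise draws a proposal $z'$.
\begin{itemize}
\item If $(z,z')$ is good, the run moves to $z'$ with probability $\min\{1,e^{\Phi(z)-\Phi(z')}\}$.
\item If $(z,z')$ is bad, the run stops with an \emph{alarm}.
\end{itemize}
If a run completes $T$ steps, the sampler returns a uniform point in its final cell.

\subsection{Correcting the Metric}
After an alarm, the sampler searches the last path $Y_0,\dots,Y_\tau$ for a point where $G$ is too large. Put
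\[
\tau_\star=\frac{20L}{p},\qquad r_0=\frac1{4\eta\sqrt{\tau_\star}},\qquad \gamma=\frac{10^{-7}}{\Lambda L^2},\qquad v_t=\min\{\Phi(Y_t),\Phi(Y_0)+1\}.
\]
A dyadic interval has the form $J=[a2^j,(a+1)2^j]$ with integers $a,j\ge0$. Write $\Delta_J$ for the increment of $v$ across $J$. The \emph{slope} of $J$ is $|\Delta_J|/(\eta\sqrt{|J|})$.

The search fails if $\tau>\tau_\star$. Otherwise it splits $[0,\tau]$ into dyadic intervals of distinct lengths, picks one interval $J_0$ with slope at least $r_0$, and sets $r=r_0$. It fails if there is no such interval. It then repeats the following round.
\begin{enumerate}
\item For each dyadic length from $1$ to $|J_0|$, draw $\lceil20L/\gamma\rceil$ independent uniform dyadic subintervals of $J_0$ of that length, and compute their slopes.
\item If a drawn interval $[t,t+1]$ has slope at least $6$, return $y=Y_t$.
\item Otherwise, if a drawn interval has slope at least $2r$, make it the new $J_0$ and double $r$. If none has, fail.
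\end{enumerate}
The returned point is a \emph{witness} if
\[
y\in\Omega\quad\text{and}\quad s^TA^{-1}s\ge1,\qquad\text{where } s=B(y)^T\nabla\Phi(y).
\]
In that case the sampler replaces $A$ by $A+ss^T$ and starts a new run. If no witness is found, the sampler \emph{fails} and returns $\theta_0$.

\begin{remark}
Moving $\rp$ along a divergence-free field $b$ gives a tangent vector with squared Fisher--Rao norm $\E_{\rp}(b\cdot\nabla\Phi)^2$. For such fields, $A$ is a regularized Fisher information matrix, with witnesses in place of samples.
\end{remark}

\subsection{Convergence Analysis}
The next three statements assume Condition~\ref{cond}. The first says that corrections are few and never make the preconditioner much smaller than $P_\star$.

\begin{lemma}\label{lem:matrix}
There are at most $M$ runs, and $P_\star\preceq MG$ in each of them.
\end{lemma}

The other two statements hold for each run, conditionally on the earlier runs.

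\begin{proposition}\label{prop:quiet}
Let $\nu$ be the subprobability density of the point returned by a run, and let $m=\int\nu$ be the probability of no alarm. Then
\[
\|\nu-m\rp\|_{L^1}\le\tfrac12\epsilon m+2e^{-\Lambda}.
\]
\end{proposition}

\begin{proposition}\label{prop:search}
The probability that a run stops with an alarm and no witness is found is at most $4TD^{-15}$. A search uses at most $C\Lambda L^5$ evaluations of $\Phi$.
\end{proposition}

The proofs are in Appendices~\ref{app:main}, \ref{app:quiet} and \ref{app:search}. In Proposition~\ref{prop:quiet}, the difficulty is that $G$ need not satisfy \eqref{eq:lip}, and its curvature may be a power of $D$. An entropy estimate takes the place of a curvature bound. In Proposition~\ref{prop:search}, plain bisection may lose a factor $\sqrt2$ in slope at each level, which is a power of $D$ in total. Reversibility of the path lets the search avoid this loss.

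\section{Applications: Curved Targets}\label{sec:app}

The proofs for this section are in Appendix~\ref{app:app}.

\subsection{Unknown Polynomial Coordinates}

\begin{corollary}\label{cor:poly}
Let $\Phi=U\circ S$, where $S$ is a bijection of $\R^d$ and both $S$ and $S^{-1}$ are polynomial of degree at most $k$. Suppose that $U\in C^2$, that $\|\nabla^2U\|\le\beta$ with $\beta\ge1$, and that $\mu\propto e^{-U}$ satisfies
\[
\E_\mu|f-\E_\mu f|\le\E_\mu|\nabla f|\quad\text{for all Lipschitz } f .
\]
Let $D_0\ge2$ bound $d$, $\beta$, $1/\epsilon$, $|\theta_0|$, $\E_\mu|x|$ and the absolute values of the coefficients of $S$ and $S^{-1}$. Suppose that $\Phi(\theta_0)-\inf\Phi\le d\log D_0$. Then $\rp$ can be sampled to accuracy $\epsilon$ with
\[
C_k\,\beta\,d^{\,2k(k-1)+8}\,\epsilon^{-2}\log^8D_0
\]
evaluations of $\Phi$ and $\nabla\Phi$, in expected time $D_0^{C_k}$. The constant $C_k$ depends only on $k$, and the sampler knows neither $S$ nor $U$.
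\end{corollary}

The function $U$ need not be convex. Any positive Cheeger constant can be normalized as above by rescaling $S$. For strongly convex $U$, this makes $\beta$ at most a universal multiple of the condition number of $U$ \cite{BL}. The admissible maps include all compositions of a bounded number of affine maps and polynomial shears of bounded degree.

\subsection{Concentration near a Manifold}
The next targets may concentrate near a sphere or a torus, so they need not have any global flattening coordinates.

\begin{corollary}\label{cor:manifold}
Let $\G:\R^d\to\R^l$, with $l<d$, be polynomial of degree at most $k$. Suppose that $\liminf_{|\theta|\to\infty}|\G(\theta)|>0$, that $\mathcal M=\G^{-1}(0)$ is nonempty and connected, and that $\nabla\G$ has rank $l$ on $\mathcal M$. Let
\[
\Phi(\theta)=\Phi_0(\theta)+U\bigl(\sqrt\lambda\,\G(\theta)\bigr).
\]
Here $\Phi_0$ and $U$ are nonnegative and $C^2$, both $e^{-\Phi_0}$ and $e^{-U}$ are integrable, and $U$ is convex with bounded Hessian. Let $|\G(\theta_0)|\le\lambda^{-1/2}$ and $\epsilon\ge\lambda^{-2}$.

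For all large $\lambda$, Condition~\ref{cond} holds for the monomial dictionary of degree $2l(k-1)$, with $D=\lambda^2$ and $\kappa=O(\log\lambda)$. Hence $O(\epsilon^{-2}\log^8\lambda)$ evaluations suffice. The constants depend on $\G$, $\Phi_0$ and $U$.
\end{corollary}

\subsection{Funnels}
In Neal's funnel \cite{Neal}, the width of the target varies by a factor exponential in the parameter $\sigma$ below. The map that flattens it does not have constant Jacobian.

\begin{corollary}\label{cor:funnel}
Let $d\ge3$ and $\sigma\ge1$. Let $\rp$ be any rotation of the law of $(v,y)\in\R\times\R^{d-1}$, where $v\sim\mathcal N(0,\sigma^2)$ and $y\mid v\sim\mathcal N(0,e^{2v}I)$. Then Condition~\ref{cond} holds for the monomial dictionary of degree one, with $\theta_0=0$, $L=C(d\sigma^2+\log(1/\epsilon))$ and $\kappa=Cd^2L^2$. The number of evaluations is therefore polynomial in $d$, $\sigma$ and $1/\epsilon$.
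\end{corollary}

\subsection{The Rosenbrock Density}
The curved test problem of \cite{CHHRS} is
\begin{equation}\label{eq:rosen}
\Phi(\theta)=\frac{\lambda\bigl(\theta^{(2)}-(\theta^{(1)})^2\bigr)^2+(1-\theta^{(1)})^2}{20}.
\end{equation}
For $\lambda\ge2$, Corollary~\ref{cor:poly} with $k=2$ and $\theta_0=0$ gives $O(\epsilon^{-2}\log^8(\lambda/\epsilon))$ evaluations.

For comparison, consider a Markov chain on ensembles of $N\ge1$ particles that preserves $\rp^{\otimes N}$. We say that it makes \emph{straight moves} if each step has the following form. It chooses a particle $\theta$ and a vector $u$ by any randomized rule, which may use the ensemble and the target. It draws an independent scalar $\xi$ with a density $g$ satisfying $|\xi|g(\xi)\le b$. It then moves the particle to $\theta+\xi u$ or leaves it in place. This includes the stretch and walk moves of \cite{GW}, and Gaussian random walk Metropolis with any position-dependent covariance.

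\begin{proposition}\label{prop:lower}
For the target \eqref{eq:rosen} with $\lambda\ge2$, there is an initial law bounded by $2\rp^{\otimes N}$ from which every chain with straight moves needs at least $c_b(\lambda/\log\lambda)^{1/4}$ steps to reach total variation error $1/4$. The constant $c_b>0$ depends only on $b$.
\end{proposition}

\section{Conclusions}\label{sec:concl}
A sampler can compete with the best metric generated by a dictionary of vector fields. In evaluations of the target, the price of not knowing that metric is polynomial in the dimension and the size of the dictionary, and polylogarithmic in the stiffness. This extends the main benefit of affine invariance to curved targets.

The result has clear limits. The work that does not involve the target is polynomial in $D$ rather than in $\log D$. The dependence on accuracy is $\epsilon^{-2}$. The constants and exponents were chosen to simplify the proofs, and we make no claim about practical performance. Finally, Condition~\ref{cond} excludes hard constraints and does not remove high barriers between modes.

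\appendix

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Preliminaries}
We use $D\ge C_0$ to absorb constants and powers of $L$ into powers of $D$. In particular,
\begin{equation}\label{eq:sizes}
|\Z|\le D^{14d}\le e^\Lambda,\qquad M\le D^2-1,\qquad MT\le D^{11},\qquad \tau_\star\le D^{20}.
\end{equation}
Since $A\succeq D^{-1}I$, on $\mathcal X$ we have $D^{-2}I\preceq G\preceq2D^3I$, and $G$ is $2D^3$-Lipschitz. Hence
\begin{equation}\label{eq:slow}
\|G(\theta)^{-1/2}G(y)G(\theta)^{-1/2}-I\|\le D^7|y-\theta|_{G(\theta)^{-1}} .
\end{equation}
A cell has diameter at most $\eta/4$ in each norm $|\cdot|_{G(\theta)^{-1}}$. Consequently,
\begin{equation}\label{eq:step}
Q_0(z,z')>0\quad\Longrightarrow\quad |z'-z|_{G(z)^{-1}}\le2\eta\ \text{ and }\ |z'-z|\le D^2\eta .
\end{equation}
The function $\min\{\Phi,40dL\}$ is $D$-Lipschitz on $\R^d$. So if a cell meets $\{\Phi\le35dL\}$, then $\Phi$ oscillates by at most $D^{-10}$ on it, and an inner step from it changes $\Phi$ by at most $D^3\eta\le1$.

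\subsection{Proof of Lemma~\ref{lem:matrix}}
Each update multiplies $\det A$ by $1+s^TA^{-1}s\ge2$, and $|s|\le D^2$. After $M$ updates we would have
\[
D^{8n}\le2^M\le\det(DA)\le(1+MD^5)^n\le D^{7n},
\]
which is impossible. So there are at most $M-1$ updates.

Every witness lies in $\Omega$, so \eqref{eq:lip} gives $s^T\Sigma_\star s\le1$. Initially $\tr(\Sigma_\star A)\le1$. Hence $\tr(\Sigma_\star A)\le M$ throughout. This gives $\Sigma_\star\preceq MA^{-1}$, and therefore $P_\star\preceq MG$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\nu_j$ be the density in Proposition~\ref{prop:quiet} for run $j$, given the earlier runs. Set $\nu_j=0$ if that run does not take place. The output of the sampler, restricted to success, has density $\bar\nu=\E\sum_{j\le M}\nu_j$.

Let $1-\zeta$ be the mass of $\bar\nu$. Proposition~\ref{prop:search} and \eqref{eq:sizes} give $\zeta\le4D^{-4}$. Summing Proposition~\ref{prop:quiet} over the runs gives
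\[
\|\bar\nu-(1-\zeta)\rp\|_{L^1}\le\epsilon/2+2Me^{-\Lambda}.
\]
The total variation error is at most $\epsilon/4+Me^{-\Lambda}+\zeta\le\epsilon$.

The number of evaluations of $\Phi$ is at most $M(T+C\Lambda L^5)\le C\kappa n^2d^5\epsilon^{-2}L^7$. Each run needs at most one gradient. A proposal takes on average at most $1/p\le D^{20}$ inner steps. Each inner step needs two evaluations of $B$ and a number of operations polynomial in $d$ and $n$. This proves the time bound. \qed

\section{Accuracy of a Run without Alarms}\label{app:quiet}

\subsection{Preliminaries}
We extend functions on $\Z$ to be constant on cells and zero outside $\mathcal X$. Put $\br(z)=\delta^d\rp(z)$ and $\|f\|^2=\sum_z\br(z)f(z)^2$.

Let $K$ be the substochastic matrix on $\Z_0$ that describes one step of a run, killed at an alarm. It is self-adjoint in $\ell^2(\br)$. Since the run is lazy, its spectrum lies in $[0,1]$. For $f$ vanishing outside $\Z_0$, the form $\DD(f)=\langle f,(I-K)f\rangle_{\br}$ equals
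\begin{equation}\label{eq:dir}
\begin{split}
\DD(f)={}&\frac14\sum_{(z,z')\text{ good}}\min\{\br(z),\br(z')\}\,Q(z,z')\bigl(f(z)-f(z')\bigr)^2\\
&+\frac12\sum_{(z,z')\text{ bad}}\br(z)Q(z,z')f(z)^2 .
\end{split}
\end{equation}

The first lemma shows that proposals from neighboring states are close on average. Write $Q_z=Q(z,\cdot)$, and define
\[
h(z,z')^2=\sum_x\Bigl(\sqrt{Q_z(x)}-\sqrt{Q_{z'}(x)}\Bigr)^2,\qquad \mathcal I(z)=\sum_{z'}Q_0(z,z')h(z,z')^2 .
\]

\begin{lemma}\label{lem:entropy}
We have $Q\mathcal I\le2p\Lambda$ at every point of $\Z$.
\end{lemma}

\begin{proof}
Let $H(z)\in[0,\Lambda]$ be the Shannon entropy of $Q_z$. By \eqref{eq:Q}, the law $Q_z$ is a mixture of the point mass at $z$, with weight $p$, and the laws $Q_{z'}$, with weights $(1-p)Q_0(z,z')$. The entropy of a mixture is the mean entropy of its components plus their mean relative entropy with respect to the mixture. Relative entropy dominates $h^2$. Thus
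\[
\bigl(I-(1-p)Q_0\bigr)H\ge(1-p)\mathcal I .
\]
Applying $Q$ gives $pH\ge(1-p)Q\mathcal I$, and $p\le1/2$.
\end{proof}

The second lemma passes from functions on $\Z$ to Lipschitz functions.

\begin{lemma}\label{lem:moll}
For each $u:\Z\to\R$ there is a Lipschitz function $\tilde u$ on a neighborhood of $\Omega$, nonnegative if $u$ is, such that for almost every $\theta\in\Omega$,
\[
|\tilde u(\theta)-u(\theta)|+\frac\eta d|\nabla\tilde u(\theta)|_{G(\theta)}\le C\int q(\theta,y)|u(y)-u(\theta)|\,\dd y .
\]
\end{lemma}

\begin{proof}
Let $\varrho(\theta,y)=|y-\theta|_{G(\theta)^{-1}}/\eta$, and set
\[
w=\min\bigl\{1,(4d(1-\varrho)-1)_+\bigr\},\qquad \tilde u(\theta)=\frac{\int w(\theta,y)u(y)\,\dd y}{\int w(\theta,y)\,\dd y}.
\]
Since $w=1$ for $\varrho\le1-1/(2d)$, the denominator is at least $|E_\theta|/2$. On the support of $w$ we have $\varrho\le1-1/(4d)$. There \eqref{eq:slow} gives $\theta\in E_y$ and $|E_y|\le2|E_\theta|$, so $q(\theta,y)\ge1/(2|E_\theta|)$. This proves the bound on $\tilde u-u$.

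Estimate \eqref{eq:slow} also gives $|\nabla_\theta\varrho|_{G(\theta)}\le2/\eta$ on this support, so $|\nabla_\theta w|_{G(\theta)}\le8d/\eta$. The gradient bound follows from
\[
\nabla\tilde u(\theta)=\frac{\int\nabla_\theta w(\theta,y)\bigl(u(y)-\tilde u(\theta)\bigr)\dd y}{\int w(\theta,y)\,\dd y}
\]
and $|u(y)-\tilde u(\theta)|\le|u(y)-u(\theta)|+|u(\theta)-\tilde u(\theta)|$.
\end{proof}

\subsection{Transfer of the Cheeger Inequality}

\begin{lemma}\label{lem:key}
For every $f\ge0$ on $\Z$ that vanishes outside $\Z_0$, there is $a\ge0$ such that
\[
\E_{\rp}|f^2-a^2|\le C\sqrt{\Gamma\,\DD(f)}\,\|f\|+D^{-5}\|f\|^2 .
\]
\end{lemma}

\begin{proof}
We smooth $f$ separately on overlapping bands of $\Phi$, on each of which $\rp$ is comparable to a constant. For integers $i$, define
\begin{gather*}
\mathsf B_i=\{z\in\Z:|\Phi(z)-i|\le3\},\qquad f_i(z)=f(z)\mathbf 1\{|\Phi(z)-i|\le4\},\\
F_i=Qf_i,\qquad \sigma_i(z)^2=\sum_xQ(z,x)\bigl(f_i(x)-f(z)\bigr)^2 .
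\end{gather*}
If $i>2\Lambda+4$, then $f_i=0$, and $f=0$ on $\mathsf B_i$. These indices contribute nothing below. Note that $\sigma_i(z)$ bounds both $|F_i(z)-f(z)|$ and the standard deviation of $f_i$ under $Q_z$.

\smallskip
\emph{Step 1 (Estimates on bands).} We claim that, for every function $\omega\ge0$ on $\Z$,
\begin{equation}\label{eq:bands}
\sum_i\sum_{\mathsf B_i}\br\,\sigma_i^2\le C\DD(f),\qquad
\sum_i\sum_{\mathsf B_i}\br\,F_i^2\,\omega\le C\|f\|^2\max_\Z Q\omega .
\end{equation}
Let $z\in\mathsf B_i$. If $(z,x)$ is good, then $f_i(x)=f(x)$ and $\br(z)\le e\min\{\br(z),\br(x)\}$. If $(z,x)$ is bad, we use
\[
\br(z)\bigl(f_i(x)-f(z)\bigr)^2\le e^7\br(x)f(x)^2+\br(z)f(z)^2 .
\]
Both $Q$ and the set of bad pairs are symmetric, and each $z$ lies in at most seven bands. Comparison with \eqref{eq:dir} proves the first bound.

For the second, Jensen's inequality and the symmetry of $Q$ give
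\[
\br(z)F_i(z)^2\le e^7\sum_x\br(x)f_i(x)^2Q(x,z).
\]
Multiply by $\omega(z)$, sum over $z$ and $i$, and use $\sum_if_i^2\le9f^2$.

\smallskip
\emph{Step 2 (Two error sums).} Put $u_i=F_i^2$ and
\[
S_1=\sum_i\sum_{\mathsf B_i}\br\,|u_i-f^2|,\qquad
S_2=\sum_i\sum_{z,z'\in\mathsf B_i}\br(z)Q_0(z,z')|u_i(z)-u_i(z')| .
\]
We have $|u_i-f^2|\le\sigma_i(F_i+f)$. Cauchy--Schwarz and \eqref{eq:bands} with $\omega=1$ give
\begin{equation}\label{eq:S1}
S_1\le C\sqrt{\DD(f)}\,\|f\| .
\end{equation}

For $S_2$, write $F,F',\sigma,\sigma'$ for the values of $F_i,\sigma_i$ at $z,z'$, and write $h=h(z,z')$. Apply Cauchy--Schwarz to
\[
F-F'=\sum_x\bigl(Q_z(x)-Q_{z'}(x)\bigr)\Bigl(f_i(x)-\frac{F+F'}2\Bigr)
\]
to get $|F-F'|\le h\sqrt{2\sigma^2+2\sigma'^2+(F-F')^2}$. If $h\le1/2$, this implies $|F-F'|\le3h(\sigma+\sigma')$. If $h>1/2$, then $|F-F'|\le4h^2(F+F')$. In both cases,
\[
|F^2-F'^2|\le3h(F+F')(\sigma+\sigma')+4h^2(F+F')^2 .
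\]
On each band, the weights $\br(z)Q_0(z,z')$ are symmetric up to a universal factor. Use Cauchy--Schwarz, \eqref{eq:bands} with $\omega=\mathcal I$, and Lemma~\ref{lem:entropy} to obtain
\begin{equation}\label{eq:S2}
S_2\le C\sqrt{p\Lambda\,\DD(f)}\,\|f\|+Cp\Lambda\|f\|^2 .
\end{equation}

\smallskip
\emph{Step 3 (Gluing in the unknown metric).} Let $\chi_i=(1-|\Phi-i|)_+$, so that $\sum_i\chi_i=1$. The function $\Psi=\sum_i\chi_i\tilde u_i$ is nonnegative and Lipschitz. It is supported in $\{\Phi\le2\Lambda+5\}\subset\Omega$. With $e_i=\mathbf 1\{|\Phi-i|\le1\}$, we have
\[
|\Psi-f^2|\le\sum_ie_i|\tilde u_i-f^2| .
\]
Since $\sum_i\nabla\chi_i=0$, almost everywhere
\[
\nabla\Psi=\sum_i\chi_i\nabla\tilde u_i+\sum_i(\tilde u_i-f^2)\nabla\chi_i .
\]
We bound the first sum by Lemma~\ref{lem:matrix} and the second by \eqref{eq:lip}:
\[
|\nabla\Psi|_{P_\star}\le\sum_ie_i\Bigl(\sqrt M\,|\nabla\tilde u_i|_G+|\tilde u_i-f^2|\Bigr).
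\]
If a cell meets the support of $e_i$, its center and all $Q_0$-neighbors of that center lie in $\mathsf B_i$. Apply \eqref{eq:cheeger} to $\Psi$, put $a^2=\E_{\rp}\Psi$, and integrate Lemma~\ref{lem:moll} over each cell. This gives
\[
\E_{\rp}|f^2-a^2|\le C\sqrt\kappa\,S_1+C\,\frac{d\sqrt{\kappa M}}\eta\,S_2 .
\]
By the choice of $p$,
\[
\frac{d\sqrt{\kappa M}}\eta\sqrt{p\Lambda}=10^3\sqrt\Gamma,\qquad C\,\frac{d\sqrt{\kappa M}}\eta\,p\Lambda\le D^{-5}.
\]
Inserting \eqref{eq:S1} and \eqref{eq:S2} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quiet}}
The claim is immediate if $m<e^{-\Lambda}$, so assume $m\ge e^{-\Lambda}$. Let $g=\mathbf 1_{\{0\}}/\br(0)$ and $f=K^Tg$. The law of the surviving run is $f\br$. We have $\|g\|^2\le D^{13d}\le e^\Lambda$. Also $\|f\|^2\ge m^2/2$, because $\sum_{\Z_0}\br\le2$.

Put $\alpha=2\Lambda/T$, which is at least $2e^{-\Lambda}$. Splitting the spectrum of $K$ at $1-\alpha$ gives
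\[
\DD(f)\le\alpha\|f\|^2+e^{-2\alpha T}\|g\|^2\le\alpha\|f\|^2+e^{-3\Lambda}\le2\alpha\|f\|^2 .
\]
Let $\epsilon'=\epsilon/20$. Since $\Gamma\alpha\le2\epsilon^2/C_1$, we can fix $C_1$ so that Lemma~\ref{lem:key} gives
\[
\E_{\rp}|f^2-a^2|\le\epsilon'\|f\|^2 .
\]
Then $\|f\|^2\le2\E_{\rp}f^2\le2a^2+2\epsilon'\|f\|^2$, so $0<\|f\|^2\le3a^2$. As $|f^2-a^2|\ge a|f-a|$, we get $\E_{\rp}|f-a|\le3\epsilon'a$.

On the cell of $z$, the output density $\nu$ equals $f(z)\rp(z)$. Its ratio to $f\rp$ lies between $e^{-D^{-10}}$ and $e^{D^{-10}}$. Hence $\|\nu-a\rp\|_{L^1}\le4\epsilon'a$. It follows that $|m-a|\le4\epsilon'a$, and therefore
\[
\|\nu-m\rp\|_{L^1}\le8\epsilon'a\le10\epsilon'm=\epsilon m/2 .
\]
This proves the proposition. \qed

\section{Finding a Witness}\label{app:search}

\subsection{Preliminaries}

\begin{lemma}\label{lem:conc}
Let $(Y_t)$ be the chain with matrix $Q_0$, started at any point. Let $a$ be a real function on paths of length $\ell$ that changes sign when the path is reversed. Let $a_1,\dots,a_j$ be its values on $j$ fixed consecutive blocks of length $\ell$. For every $t>0$,
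\[
\Prob\Bigl(\Bigl|\sum_ia_i\Bigr|>\frac t2\sum_ia_i^2+\frac{5\Lambda}t\Bigr)\le2e^{-4\Lambda}.
\]
\end{lemma}

\begin{proof}
Define the nonnegative matrix
\[
W(z,z')=\E_z\bigl[(1+\tanh(ta))\mathbf 1\{Y_\ell=z'\}\bigr].
\]
Reversing paths shows that $W+W^T=2Q_0^\ell$. Let $x$ be a complex unit vector, and let $x_+$ be the vector of its absolute values. Then
\[
|x^*Wx|\le x_+^TWx_+=x_+^TQ_0^\ell x_+\le1 .
\]
Thus the numerical radius $\mathrm w(W)=\sup_{|x|=1}|x^*Wx|$ is at most one. Berger's power inequality states that $\mathrm w(W^j)\le\mathrm w(W)^j$ for every square matrix \cite{Pearcy}. Apply it with the constant unit vector. For a uniform starting point, which is stationary, we obtain
\[
\E\prod_i\bigl(1+\tanh(ta_i)\bigr)\le1 .
\]
Now $1+\tanh s=e^s/\cosh s\ge e^{s-s^2/2}$. Markov's inequality bounds each of the two tails by $e^{-5\Lambda}$. Fixing the starting point costs a factor of at most $|\Z|\le e^\Lambda$.
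\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}
By \eqref{eq:step}, each unit increment of $v$ is at most $D^3\eta$. All slopes inside $[0,\tau_\star]$ are therefore at most $D^3\sqrt{\tau_\star}\le D^{13}$. So the search has at most $20L$ rounds. Each round examines at most $30L$ lengths. This gives the bound $CL^3/\gamma\le C\Lambda L^5$ on evaluations.

Fix a proposal and condition on its starting point $Y_0\in\Z_0$. Extend its path to all times, independently of $\tau$. Then $v_t$ is a fixed function of $Y_t$.

\smallskip
\emph{Step 1 (A steep interval has many useful subintervals).} We show that, with probability at least $1-D^{-30}$, the following holds for every dyadic $J_0\subset[0,\tau_\star]$ and every $r=2^jr_0\le D^{13}$ with $j\ge0$. If $J_0$ has slope at least $r$, then at least one of these alternatives is true:
\begin{enumerate}
\item[(i)] for some length, a fraction at least $\gamma$ of the dyadic subintervals of $J_0$ of that length have slope at least $2r$;
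\item[(ii)] a fraction at least $\gamma$ of the unit subintervals of $J_0$ have slope at least $6$.
\end{enumerate}

Fix $J_0$ and $r$, and put $b=r\eta\sqrt{|J_0|}$. For a dyadic $J\subset J_0$, let $c_J$ be $\Delta_J$ truncated to $[-2r\eta\sqrt{|J|},\,2r\eta\sqrt{|J|}]$. Define
\[
a_J=c_J\ \text{ if }|J|=1,\qquad a_J=c_J-c_{J'}-c_{J''}\ \text{ if $J$ has halves $J',J''$}.
\]
Then $c_{J_0}=\sum_{J\subset J_0}a_J$, and each $a_J$ changes sign when the path on $J$ is reversed.

Apply Lemma~\ref{lem:conc} to the intervals of each length $\ell$. Take $t=20\Lambda/b$ if $\ell=1$, and $t=\sqrt{\Lambda/\gamma}/b$ otherwise. There are at most $CD^{20}L^2$ triples $(J_0,r,\ell)$, and $e^{-4\Lambda}\le D^{-60}$. So all the resulting bounds hold with probability at least $1-D^{-30}$. Assume that they hold and that both (i) and (ii) fail.

Let $\ell\ge2$. Then $a_J=0$ unless $J$ or one of its halves has slope at least $2r$. At most $3\gamma|J_0|/\ell$ terms are therefore nonzero, and each is at most $5r\eta\sqrt\ell$ in absolute value. Hence
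\[
\sum_{|J|=\ell}a_J^2\le75\gamma b^2,\qquad \Bigl|\sum_{|J|=\ell}a_J\Bigr|\le43\,b\sqrt{\gamma\Lambda}.
\]
There are at most $29L$ such lengths. By the choice of $\gamma$, their total contribution is less than $b/2$.

For $\ell=1$, the failure of (ii) gives $\sum_{|J|=1}a_J^2\le b^2(36/r_0^2+4\gamma)$. Since $r_0^2=10^6\Lambda/320$,
\[
\Bigl|\sum_{|J|=1}a_J\Bigr|\le b\Bigl(\frac{360\Lambda}{r_0^2}+40\Lambda\gamma+\frac14\Bigr)\le\frac b2 .
\]
Thus $|c_{J_0}|<b$, so $J_0$ has slope less than $r$. This proves the alternatives.

\smallskip
\emph{Step 2 (The search succeeds).} Suppose the proposal raises an alarm, that $\Phi(Y_0)\le2\Lambda-1$ and $\tau\le\tau_\star$, and that the event of Step 1 holds. Then $|v_\tau-v_0|\ge1$. The square roots of the lengths in the dyadic splitting of $[0,\tau]$ sum to at most $4\sqrt\tau$. One of these intervals therefore has slope at least $r_0$.

By Step 1, each round fails with probability at most $(1-\gamma)^{20L/\gamma}\le D^{-20}$. So, except with probability $20LD^{-20}$, the search returns a point $y=Y_t$ with $|v_{t+1}-v_t|\ge6\eta$.

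At least one of $\Phi(Y_t)$ and $\Phi(Y_{t+1})$ is then below $\Phi(Y_0)+1$. The segment from $Y_t$ to $Y_{t+1}$ therefore lies in $\Omega$. Taylor's theorem and \eqref{eq:step} give
\[
6\eta\le2\eta\,|\nabla\Phi(y)|_{G(y)}+D^5\eta^2 .
\]
Hence $|\nabla\Phi(y)|_{G(y)}\ge2$, and
\[
s^TA^{-1}s=|\nabla\Phi(y)|_{G(y)}^2-D^{-2}|\nabla\Phi(y)|^2\ge3 .
\]
So $y$ is a witness.

\smallskip
\emph{Step 3 (Union bound).} By reversibility, the probability that the run is alive at $z$ after $j$ steps is
\[
K^j(0,z)=\frac{\br(z)}{\br(0)}K^j(z,0)\le e^{-\Phi(z)} .
\]
At a given step, the probability that $\Phi(Y_0)>2\Lambda-1$ is thus at most $|\Z|e^{1-2\Lambda}\le D^{-15}$. Also $\Prob(\tau>\tau_\star)\le D^{-20}$. Together with Steps 1 and 2, there are four exceptional events per step, each of probability at most $D^{-15}$. Summing over the $T$ steps proves the proposition. \qed

\section{Proofs for the Applications}\label{app:app}

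We use two standard facts about inequalities of the form $\E|f-\E f|\le H\,\E|\nabla f|$. Such an inequality passes to a product of measures, with the sum of the constants, by integrating one variable at a time. Every logconcave density satisfies one, with $H$ at most a universal multiple of the square root of the trace of its covariance \cite{Bobkov}.

\subsection{Proof of Corollary~\ref{cor:poly}}
Take the monomial dictionary of degree $k(k-1)$, so that $n\le C_kd^{k(k-1)+1}$. Take $D=D_0^{C_k}$ with $C_k$ large. The Jacobian determinant of $S$ and its reciprocal are both polynomials, so they are constant. Hence $S$ pushes $\rp$ forward to $\mu$.

On $S(\Omega)$ we have $U-\inf U\le41dL$. The Hessian bound gives $|\nabla U|^2\le2\beta(U-\inf U)$. Set
\[
\kappa=82\beta dL,\qquad P_\star=\kappa^{-1}(\nabla S)^{-1}(\nabla S)^{-T}.
\]
The chain rule gives \eqref{eq:lip} and \eqref{eq:cheeger}. The columns of $(\nabla S)^{-1}=(\nabla S^{-1})\circ S$ have degree at most $k(k-1)$, so $P_\star$ has the required form.

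It remains to check the size bounds. By Markov's inequality, $\mu(|x|\le2D_0)\ge1/2$, so $\sup\mu\ge\frac12(4D_0)^{-d}$. The Cheeger inequality gives $\mu(|x|>2D_0+t)\le e^{-t}$. For $x\in S(\Omega)$, we have $U\le U(x)+1/2$ on half of the ball of radius $\beta^{-1/2}$ about $x$. This ball therefore has $\mu$-mass at least $e^{-CdL}$. It follows that $|x|\le2D_0+CdL$.

Consequently, there is an exponent $C_k'$, independent of $C_k$, such that $(D_0L)^{C_k'}$ bounds a suitable $R$, the trace of $\Sigma_\star$, the derivatives of $\Phi$ on $\Omega$, and the size and Lipschitz constant of $B$. This bound is at most $D$ if $C_k$ is large. Finally,
\[
\rp(\theta_0)=\mu(S(\theta_0))\,|\det\nabla S|\ge D_0^{-d}\cdot\tfrac12(4D_0)^{-d}\cdot(dD_0)^{-d}\ge D^{-d}.
\]
Theorem~\ref{thm:main} now gives the result. \qed

\subsection{Proof of Corollary~\ref{cor:manifold}}
Here constants may depend on $\G$, $\Phi_0$ and $U$. The set $\mathcal M$ is a compact connected manifold. Fix a small $r>0$. On the tube $\mathcal T=\{|\G|<r\}$, use as coordinates the nearest point $\omega\in\mathcal M$ and the vector $w=\sqrt\lambda\,\G(\theta)$. Let $\varpi$ be the product of normalized surface measure on $\mathcal M$ and the law proportional to $e^{-U(w)}$. It satisfies a Cheeger inequality with a constant independent of $\lambda$.

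Since $U(w)\ge c|w|-C$, for large $\lambda$ the following hold. We have $\Omega\subset\mathcal T$ and $\rp(\mathcal T^c)\le e^{-c\sqrt\lambda}$. On $\mathcal T$, the measures $\rp$ and $\varpi$ are comparable up to constants. The Hessian bound on $U$ also gives $\varpi(U>t)\ge e^{-Ct}$ for $t\ge1$. Thus the complement of $\Omega$ has $\varpi$-mass at least $\lambda^{-C}\ge\rp(\mathcal T^c)$. For $f$ vanishing outside $\Omega$, it follows that
\[
\E_{\rp}|f-\E_{\rp}f|\le2\E_{\rp}|f-\E_\varpi f|\le C\,\E_\varpi|f-\E_\varpi f|\le C\,\E_{\rp}\bigl(|\nabla_\omega f|+|\nabla_wf|\bigr).
\]

Let $H=\nabla\G\,\nabla\G^T$, and put
\[
\Pi=(\det H)I-\nabla\G^T\operatorname{adj}(H)\nabla\G,\qquad P=\Pi\Pi^T+\lambda^{-1}I .
\]
The matrix $\Pi$ is polynomial of degree at most $2l(k-1)$. On $\mathcal T$ it equals $\det H$ times the orthogonal projection onto $\ker\nabla\G$, and $\det H$ is bounded above and below. Hence $|\nabla_\omega f|+|\nabla_wf|\le C|\nabla f|_P$.

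Since $\Pi\nabla\G^T=0$, on $\Omega$ we have
\[
|\nabla\Phi|_P^2\le C(1+|\nabla U(w)|^2)\le C(1+U(w))\le C\log\lambda .
\]
So $P_\star=P/(C\log\lambda)$ satisfies \eqref{eq:lip} and \eqref{eq:cheeger} with $\kappa=O(\log\lambda)$. On $\Omega$ the first two derivatives of $\Phi$ are $O(\lambda)$, and $\rp(\theta_0)\ge c\lambda^{l/2}$. The size bounds therefore hold with $R=O(1)$ and $D=\lambda^2$. \qed

\subsection{Proof of Corollary~\ref{cor:funnel}}
The span of the dictionary and the Euclidean norm of its coefficients are rotation invariant, so we work with $(v,y)$. Put $l=d-1$ and $w=e^{-v}y$. Let $P$ be the sum of the squares of the affine fields $\sigma(\partial_v+y\cdot\nabla_y)$ and $y_i\partial_{y_j}$, for $1\le i,j\le l$.

Use the coordinates $(v/\sigma,\log|w|,w/|w|)\in\R\times\R\times\mathbb S^{l-1}$. Then $|\nabla f|_P$ is the length of the gradient in the product metric. The target is the product of a standard Gaussian, a logconcave law with bounded variance, and the uniform law on the sphere. Since $l\ge2$, it satisfies a Cheeger inequality with a universal constant.

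Now $\Phi=v^2/(2\sigma^2)+lv+|w|^2/2$. On $\Omega$,
\[
(v/\sigma+l\sigma)^2+|w|^2\le l^2\sigma^2+80dL\le81dL,
\]
and therefore
\[
|\nabla\Phi|_P^2=(v/\sigma+l\sigma)^2+|w|^4\le Cd^2L^2 .
\]
So we may take $P_\star=P/(Cd^2L^2)$. On $\Omega$ we also have $|v|\le l\sigma^2+9\sigma\sqrt{dL}\le L/100$, if the constant in $L$ is large. The size bounds follow from this and from $\rp(0)=(2\pi)^{-d/2}/\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Under $\rp$, we have $\theta^{(1)}\sim\mathcal N(1,10)$ and $\theta^{(2)}-(\theta^{(1)})^2\sim\mathcal N(0,10/\lambda)$. Put
\[
w=\sqrt{10\log\lambda/\lambda},\qquad \mathcal T=\{|\theta^{(2)}-(\theta^{(1)})^2|\le w\},
\]
so that $\rp(\mathcal T^c)\le2\lambda^{-1/2}$. Along the line $\theta+\xi u$, the function defining $\mathcal T$ is quadratic in $\xi$ with leading coefficient $-(u^{(1)})^2$. The set of $\xi$ with $\theta+\xi u\in\mathcal T$ therefore has length at most $3\sqrt w/|u^{(1)}|$. Hence
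\[
\E_\xi\bigl[\,|\xi u^{(1)}|\,\mathbf 1\{\theta+\xi u\in\mathcal T\}\bigr]\le3b\sqrt w .
\]

Start from $\rp^{\otimes N}$ conditioned on the first particle having $\theta^{(1)}\ge1$. At every time the law is at most $2\rp^{\otimes N}$. Let $f$ be $\theta^{(1)}-1$ for the first particle, truncated to $[-1,1]$. One step changes $\E f$ by at most $3b\sqrt w+8\lambda^{-1/2}$.

Initially $\E f\ge3/4$, and at equilibrium $\E f=0$. Total variation error $1/4$ requires $\E f\le1/2$. The number of steps is therefore at least
\[
\frac1{4\,(3b\sqrt w+8\lambda^{-1/2})}\ge c_b\Bigl(\frac{\lambda}{\log\lambda}\Bigr)^{1/4},
\]
as claimed. \qed

\end{document}
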